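# Strategy-Proof Approximation of Voting Rules for Ambiguity-Averse Voters and Four or More Candidates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study elections whose result is a set of lotteries over the candidates. Voters report utility functions and judge a set by its worst expected utility. Suppose that there are at least four candidates, and take any rule that maps distributions of utilities to lotteries. We construct anonymous procedures in which sincere voting is strictly dominant at every profile, and whose result shrinks almost surely to the lottery prescribed by the rule as the electorate grows. The convergence holds when the normalized utilities are drawn independently from a distribution that has a bounded density and at which the rule is continuous. The procedures use neither payments nor knowledge of this distribution. In particular, one can elect the Condorcet winner in the limit, or reproduce the Shapley weights of Kondratev and Mazalov. We also prove that the Condorcet winner cannot be elected in this sense with exactly three candidates. With three or more, it cannot be elected using only ranked ballots or only single lotteries.

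## 1. Introduction

A counting rule is judged by what it does with the preferences of the voters, but it only receives their ballots. Its good properties are reliable when no voter gains by an insincere ballot. Such a rule is called strategy-proof, and this requirement is known to be very restrictive.

Under **deterministic voting** with at least three candidates, a unanimous strategy-proof rule is a dictatorship (Gibbard 1973, Satterthwaite 1975).

Under **randomized voting**, it is a lottery over dictators. This holds for ranked ballots (Gibbard 1977) and for ballots that report utilities (Hylland 1980). Even without unanimity, a strategy-proof rule with ranked ballots and $m$ candidates cannot guarantee the Condorcet winner a probability above $2/m$ (Brandt, Lederer, Romen 2024).

In **large electorates**, better rules become available if the incentive requirement is relaxed. One may tolerate small gains from lying (Birrell, Pass 2011; Azevedo, Budish 2019) or restrict the beliefs of the voters (Leung, Lui, Pass 2015). Nissim, Smorodinsky and Tennenholtz (2012) keep exact incentives, but their designer can restrict the later actions of the agents.

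An **ambiguous mechanism** announces several possible results and attaches no probabilities to them. An ambiguity-averse agent evaluates the worst one (Gilboa, Schmeidler 1989). Deliberate ambiguity is known to help in selling a good, in designing transfers and in writing contracts (Di Tillio, Kos, Messner 2017; Guo 2019; Tang, Zhang 2021; Dütting et al. 2024). These models use money. Another line of work studies equilibria under ambiguity about the types of the other agents (Bose, Renou 2014; de Castro, Liu, Yannelis 2017).

The **cooperative game approach** of Kondratev and Mazalov (2015) suggests a use for ambiguity in voting. They assign to each coalition of candidates the value of its game against the remaining candidates, and then pass to the Shapley value. Their characteristic function has an incentive property: a sincere ballot maximizes the value of every coalition formed by the voter's best candidates. However, its core can be empty, so these values cannot be promised as winning probabilities. We therefore ask for guarantees that reward sincerity, can be honored, and almost determine the result.

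We show that such guarantees exist for every rule once $m\ge4$ (Theorem 1). Voters must report utilities and evaluate sets of lotteries by the worst case. Sincerity is then strictly dominant at all profiles. The result is accurate in large electorates drawn from a bounded density at which the rule is continuous. Theorem 2 gives rates for Lipschitz rules. Theorem 3 shows that the ambiguity, the utility reports and the fourth candidate are each necessary. To our knowledge, no earlier result approximates arbitrary voting rules in dominant strategies without payments or other means of enforcement.

We borrow two general ideas. Rewarding sincerity with lotteries of small probability comes from virtual implementation (Abreu, Matsushima 1992). Setting a strict incentive against the small influence of one voter comes from Nissim, Smorodinsky and Tennenholtz (2012). The case $m=4$ also relies on an estimate of Le (2016) for the Monge–Ampère equation.

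## 2. The voting procedure

Let $A=\{a,b,c,\dots\}$ be a set of $m\ge3$ candidates. Denote by $\Delta$ the set of lotteries on $A$ and by $o$ the uniform lottery. Put $E=\{z\in\mathbb R^A:\sum_a z(a)=0\}$, and let $B$ and $S$ be the Euclidean unit ball and unit sphere of $E$. Note that $o+z/m\in\Delta$ for every $z\in B$.

A nonconstant utility function, taken up to shift and positive scaling, is a point $x\in S$. We call it a **type**. The sphere $S$ has dimension $d=m-2$, and $\sigma$ denotes the uniform probability measure on it. A **profile** is a vector $P=(x_1,\dots,x_n)\in S^n$, and $\mu_P$ is its empirical distribution.

**Example 1.** Let $h(a,b)$ be the share of voters who prefer $a$ to $b$. In the first game of Kondratev and Mazalov, a coalition $K$ nominates some $a\in K$ and its complement nominates some $b\notin K$. The coalition receives $1$, $1/2$ or $0$ according as $h(a,b)$ is above, at or below $1/2$. Let $v(K)$ be the value of this game in mixed strategies.

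If $K$ consists of a voter's best candidates, her sincere ballot maximizes every entry of the payoff matrix, and hence $v(K)$. Now take three voters with the rankings $a>b>c$, $b>c>a$ and $c>a>b$. Then $v(ab)=v(bc)=v(ca)=1$. No lottery $p$ satisfies $p(K)\ge v(K)$ for all three pairs.

To obtain guarantees that can be honored, we start from the lotteries themselves. An **outcome** is a nonempty compact convex set $Q\subseteq\Delta$. The winner is drawn from some lottery in $Q$, and the voters do not know how this lottery is selected. The outcome guarantees a coalition $K$ the probability
$$v_Q(K)=\min_{p\in Q}p(K),$$
and $Q$ lies in the core of $v_Q$. A voter of type $x$ values the outcome at
$$V(x,Q)=\min_{p\in Q}x\cdot p .$$

We have $|V(x,Q)|\le1$, and $V$ is $1$-Lipschitz in $x$. The value of a mixture $\lambda Q+(1-\lambda)Q'$ is the same mixture of the values. The value of the convex hull of a union is the least of the values. We measure the error of an outcome relative to a lottery $p$ by
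$$e(Q,p)=\max_{q\in Q}\max_{K\subseteq A}|q(K)-p(K)| .$$

A **procedure** for $n$ voters assigns an outcome $Q(P)$ to each profile, with $V(x,Q(P))$ Borel measurable. It is anonymous if the order of the ballots is irrelevant.

A **rule** is any map $f$ from probability measures on $S$ to $\Delta$. Continuity of rules refers to weak convergence, which is metrized by the Wasserstein distance $W_1$. A rule is $L$-Lipschitz if $|f(\mu)-f(\nu)|\le L\,W_1(\mu,\nu)$ for all $\mu,\nu$.

A distribution $\mu$ is **regular** if it has a bounded density, that is, $\mu\le M\sigma$ for some $M$. A candidate $a$ is its Condorcet winner if
$$h_\mu(a,b)=\mu\{x:x(a)>x(b)\}>1/2\qquad\text{for all }b\ne a .$$

We consider the following properties of a sequence of procedures $Q_n$. Here $P_n$ consists of the first $n$ terms of a sequence of independent draws from $\mu$.

**Strategy-proofness.** For every profile $P$, voter $i$ and report $y\ne x_i$,
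$$V(x_i,Q_n(P))\ge V(x_i,Q_n(y,P_{-i})).$$
The property is *strict* if all these inequalities are strict. It involves no assumption on the distribution of types.

**Approximation of a rule $f$.** For every regular $\mu$ at which $f$ is continuous, $e(Q_n(P_n),f(\mu))\to0$ almost surely.

**The limit Condorcet property.** For every regular $\mu$ with a Condorcet winner $a$, we have $v_{Q_n(P_n)}(\{a\})\to1$ almost surely.

## 3. Construction of the outcome from a menu

Fix $0<\eta<1$ and an $L$-Lipschitz rule $f$, where $L>0$. For a type $y$, let $T(y)$ be the set of lotteries on its best candidates, and let $B_y=\{z\in B:y\cdot z\ge0\}$. Define the outcomes
$$D(y)=(1-\eta)T(y)+\eta\Big(o+\frac{B_y}{m}\Big),\qquad D_0(P)=(1-\eta)f(\mu_P)+\eta\Big(o+\frac Bm\Big).$$
The first is used when a voter who reports $y$ decides the election. The second is used when the rule decides it.

Put $t(x)=(1-\eta)\max_a x(a)$. For all types $x,y$ and every profile $P$,
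$$V(x,D(x))=t(x),\qquad \max\{V(x,D(y)),\,V(x,D_0(P))\}\le t(x)-\frac{\eta}{2m}|x-y| .\tag{1}$$

The equality holds because $\min_{z\in B_x}x\cdot z=0$. For $D_0(P)$, take $z=-x$ and use $|x-y|\le2$. The same choice works for $D(y)$ when $x\cdot y\le0$. If the angle between $x$ and $y$ is $\theta\in(0,\pi/2)$, take $z=-(x-y\cos\theta)/\sin\theta\in B_y$. Then
$$x\cdot z=-\sin\theta=-|x-y|\cos(\theta/2)\le-|x-y|/2 .$$

**Example 2.** By (1), the procedure $\frac1n\sum_iD(x_i)$ is strictly strategy-proof. Give it the weight $\lambda$ and give $f(\mu_P)$ the weight $1-\lambda$. The mixture is strategy-proof if $\lambda\eta/(2m)\ge(1-\lambda)L$. For large $L$, this leaves almost no weight for the rule.

In Example 2, every lottery of the outcome rewards every voter. But voters of different types fear different lotteries, and it is enough to reward a voter in the lottery that she fears. Each lottery then needs to reward only a small part of the electorate. The next definition lets us control which lottery a voter fears.

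Let $\mathcal Z$ be a finite partition of $S$ into Borel sets, called cells, and let $\gamma>0$. A **$\gamma$-menu** is a nonempty compact family $\mathcal G$ of pairs $(N,g)$, where $N\subseteq\mathcal Z$ and $g\in B$, with two properties.

- **(M1)** $\gamma|N|\le1$ for every $(N,g)\in\mathcal G$.
- **(M2)** If $(N,g)\in\mathcal G$ and the cell of a type $x$ is not in $N$, then some $(N',g')\in\mathcal G$ satisfies $x\cdot g'<x\cdot g-\gamma\,|N\triangle N'|$.

Given such a menu and $n>4mL/\eta$, put
$$w=\frac{4mL}{\eta n}<1,\qquad \tau=\frac{\eta^2\gamma}{8m^2L},\qquad k=\lfloor\tau n\rfloor .$$
These numbers satisfy
$$\frac{w\eta}{2m}=\frac{2L}{n},\qquad 2wk\le\frac{\eta\gamma}{m}.\tag{2}$$

Let $n_Z$ be the number of reports in a cell $Z$. An ordered list $I=(i_1,\dots,i_s)$ of distinct voters, possibly empty, is **admissible for $N$** if it contains

- all the voters whose reports lie in the cells of $N$, and
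- exactly $(n_Z-k)_+$ voters from every other cell $Z$.

The listed voters are approached in turn. Each decides the election with probability $w$, and the rule decides if none of them does. This gives the outcome
$$R_P(I)=\sum_{j=1}^{s}w(1-w)^{j-1}D(x_{i_j})+(1-w)^sD_0(P).$$
Our procedure leaves both the pair and the list undisclosed:
$$Q(P)=\operatorname{conv}\bigcup_{(N,g)\in\mathcal G}\ \bigcup_{I\text{ admissible for }N}\Big[(1-\eta)R_P(I)+\eta\Big(o+\frac gm\Big)\Big].\tag{3}$$
It is anonymous, and
$$V(x,Q(P))=\min_{N,g,I}\Big[(1-\eta)V(x,R_P(I))+\frac\eta m\,x\cdot g\Big].\tag{4}$$

The analysis of this procedure rests on three lemmas.

**Lemma 1.** *The procedure (3) is strictly strategy-proof.*

*Proof.* Let voter $i$ have type $x$ in the profile $P$, and let $(N,g,I)$ attain the minimum in (4).

First we show that the cell of $x$ belongs to $N$. Otherwise, take $(N',g')$ from (M2). We can make $I$ admissible for $N'$ by inserting or deleting at most $k$ voters for each cell of $N\triangle N'$.

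Inserting a voter with report $y$ at position $j$ changes $V(x,R_P(I))$ by
$$w(1-w)^{j-1}\big[V(x,D(y))-V(x,R_P(I^{\rm tail}))\big],$$
where $I^{\rm tail}$ is the part of the list behind her. Thus each insertion or deletion changes the value by at most $2w$. By (2), the first term in (4) rises by at most $(\eta\gamma/m)|N\triangle N'|$. By (M2), the second term falls by strictly more. This contradicts minimality.

Hence voter $i$ is on the list. By (1), her set $D(x)$ is at least as good for $x$ as the set of any other voter. The weights decrease along the list, so moving her to the end does not increase the value. We may therefore assume that $i=i_s$.

Now let her report $y\ne x$, and call the new profile $P'$. Since $W_1(\mu_P,\mu_{P'})\le|x-y|/n$, the number
$$\delta=V(x,D_0(P'))-V(x,D_0(P))$$
satisfies $|\delta|\le L|x-y|/n$. We keep the pair $(N,g)$. The voter leaves a cell of $N$, so her departure forces no change in the rest of the list. Let $Z$ be the cell of $y$, with $n_Z$ counted at $P$.

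If $Z\in N$ or $n_Z\ge k$, then $I$ remains admissible at $P'$. Its value for $x$ changes by
$$(1-w)^{s-1}\big[w\big(V(x,D(y))-t(x)\big)+(1-w)\delta\big].$$
Otherwise the list $(i_1,\dots,i_{s-1})$ is admissible at $P'$. Passing to it changes the value by
$$(1-w)^{s-1}\big[w\big(V(x,D_0(P))-t(x)\big)+\delta\big].$$
By (1) and (2), each bracket is at most $-2L|x-y|/n+L|x-y|/n<0$. So (4) gives $V(x,Q(P'))<V(x,Q(P))$. ∎

**Lemma 2.** *At every profile, the procedure (3) satisfies*
$$e(Q(P),f(\mu_P))\le3\eta+w\sum_{Z\in\mathcal Z}(n_Z-k)_+ .$$
*In particular, the error is at most $3\eta$ if no cell contains more than $\tau n$ reports.*

*Proof.* A list that is admissible for $N$ has length $s\le k|N|+\sum_Z(n_Z-k)_+$. By (2) and (M1), we have $wk|N|\le\eta$. Every lottery in the corresponding term of (3) is a mixture in which $f(\mu_P)$ has the weight
$$(1-\eta)^2(1-w)^s\ge1-2\eta-ws .$$
This gives the bound for each term, and the bound passes to the convex hull. ∎

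For a regular distribution, the expected share of voters in a cell $Z$ is at most $M\sigma(Z)$. We therefore need menus for which $\gamma$ is much larger than the measure of any cell. This is where the number of candidates matters.

**Lemma 3.** *Let $m\ge4$. There are constants $c_0,C_0>0$, depending only on $m$, with the following property. For every $r=2/\ell$ with an integer $\ell\ge32$, there is a partition of $S$ into at most $C_0r^{-d}$ cells, each of measure at most $C_0r^d$, which carries a $\gamma$-menu with*
$$\gamma\ge c_0r^2\quad(m\ge5),\qquad\qquad\gamma\ge c_0r^2\log(1/r)\quad(m=4).$$
*In both cases, $\gamma/\max_Z\sigma(Z)\to\infty$ as $r\to0$.*

*Proof.* The case $m=4$ is proved in the Appendix. Let $m\ge5$, so that $d\ge3$.

Choose a maximal set of points of $S$ at mutual distances at least $r$, and call them centers. Assign each type to a nearest center, breaking ties in a fixed order. Each cell lies within distance $r$ of its center. Comparing measures of spherical caps gives the bounds on the number and the measure of the cells.

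For a center $z$, let $N(z)$ consist of the cells whose centers are within distance $3r$ of $z$. Open balls of radius $r/2$ around the centers are disjoint in $E$, so $|N(z)|\le7^{m-1}$. Let the menu consist of the pairs $(N(z),-z)$, and put $\gamma=r^2/(2\cdot7^{m-1})$. Then (M1) holds.

Suppose that the cell of $x$ has center $z'$ and is not in $N(z)$. Then $|x-z'|\le r$ and $|x-z|>2r$. Hence
$$x\cdot z'-x\cdot z=\tfrac12\big(|x-z|^2-|x-z'|^2\big)>r^2\ge\gamma\,|N(z)\triangle N(z')| ,$$
which is (M2). ∎

**Theorem 1.** *Let $m\ge4$, and let $f$ be any rule. There are anonymous, strictly strategy-proof procedures $Q_n$ that approximate $f$. That is, one sequence of procedures satisfies*
$$e(Q_n(P_n),f(\mu))\to0\quad\text{almost surely}$$
*for every distribution $\mu$ with a bounded density at which $f$ is continuous.*

*Proof.* We first replace $f$ by Lipschitz rules. The space of distributions on $S$ is compact in the metric $W_1$. For $j\ge1$, choose a finite $(1/j)$-net $\{\nu_l\}$ in it, and put
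$$\lambda_l(\mu)=\Big(\frac2j-W_1(\mu,\nu_l)\Big)_+,\qquad f_j(\mu)=\frac{\sum_l\lambda_l(\mu)f(\nu_l)}{\sum_l\lambda_l(\mu)} .$$
The denominator is at least $1/j$, so $f_j$ is $L_j$-Lipschitz for some $L_j>0$. The lottery $f_j(\mu)$ is an average of values of $f$ at distances less than $2/j$ from $\mu$.

Put $\eta_j=1/(j+1)$. By Lemma 3, we can choose a partition $\mathcal Z_j$ with a $\gamma_j$-menu such that
$$\max_{Z\in\mathcal Z_j}\sigma(Z)\le\frac{\tau_j}{2j},\qquad\text{where }\tau_j=\frac{\eta_j^2\gamma_j}{8m^2L_j}.$$
Let $j=j(n)$ tend to infinity so slowly that, for all large $n$,
$$n>4mL_j/\eta_j\qquad\text{and}\qquad|\mathcal Z_j|\exp(-n\tau_j^2/2)\le n^{-2}.$$
For these $n$, let $Q_n$ be the procedure (3) built from $f_j$, $\eta_j$ and this menu. For the finitely many other $n$, use the first procedure of Example 2. By Lemma 1, all the procedures are strictly strategy-proof.

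Now suppose that $\mu\le M\sigma$ and that $f$ is continuous at $\mu$. Once $j\ge M$, every cell has $\mu(Z)\le\tau_j/2$. By Hoeffding's inequality, the probability that some cell contains more than $\tau_jn$ reports is at most $n^{-2}$. The Borel–Cantelli lemma and Lemma 2 show that, almost surely,
$$e(Q_n(P_n),f_j(\mu_{P_n}))\le3\eta_j\quad\text{for all large }n .$$
Also $\mu_{P_n}\to\mu$ almost surely. The continuity of $f$ at $\mu$ then gives $f_{j(n)}(\mu_{P_n})\to f(\mu)$, which completes the proof. ∎

When the rule is Lipschitz and a bound on the density is known, the same construction gives rates.

**Theorem 2.** *Let $m\ge4$, let $f$ be $L$-Lipschitz, and fix $M\ge1$. There are anonymous, strictly strategy-proof procedures $Q_n$ and constants $C,n_0$, depending only on $m,L,M$, with the following property. For every $n\ge n_0$ and every $\mu\le M\sigma$, with probability at least $1-1/n$,*
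$$e(Q_n(P_n),f(\mu_{P_n}))\le\begin{cases}C(\log n)^{-1/2},&m=4,\\[2pt] C\big(\tfrac{\log n}{n}\big)^{\frac{m-4}{2m-4}},&m\ge5.\end{cases}$$

*Proof.* Use the procedure (3) with the menu of Lemma 3 and a large constant $C_1$. For $m\ge5$, take $r$ of order $(\log n/n)^{1/d}$ and $\eta^2=C_1r^{d-2}$. For $m=4$, take $r$ of order $n^{-1/4}$ and $\eta^2=C_1/\log n$.

In both cases $\tau\ge C_2r^d$, where $C_2$ can be made arbitrarily large by the choice of $C_1$. So we may assume that $\mu(Z)\le\tau/2$ for every cell and that $\tau n\ge18\log n$. For large $n$ we also have $\eta<1$, $w<1$ and $|\mathcal Z|\le n$.

By Chernoff's bound, a given cell contains more than $\tau n$ reports with probability at most $e^{-\tau n/6}\le n^{-3}$. A union bound and Lemma 2 give the error $3\eta$ with the required probability. Lemma 1 gives strict strategy-proofness. ∎

**Remark.** If many voters have nearly the same type, the procedure (3) remains strategy-proof but may be far from the rule. Even then, each of its lotteries gives a weight of at least $1-2\eta$ to a mixture of $f(\mu_P)$ and the first choices of the voters.

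## 4. Ranking rules and the limits of approximation

We first apply Theorem 1 to rules based on the tournament matrix $h_\mu$. For a nonempty proper coalition $K$, let $u_\mu(K)$ be the value of the matrix game $(h_\mu(a,b))_{a\in K,\,b\notin K}$. Put $u_\mu(\emptyset)=0$ and $u_\mu(A)=1$. This is the second characteristic function of Kondratev and Mazalov, divided by the number of voters. It is monotone, so its Shapley value $\operatorname{Sh}(u_\mu)$ is a lottery.

**Corollary.** *Let $m\ge4$. Each of the following is achieved by some sequence of anonymous, strictly strategy-proof procedures:*

1. *the outcome converges almost surely to $\operatorname{Sh}(u_\mu)$ for every regular $\mu$;*
2. *the limit Condorcet property holds;*
3. *the outcome converges almost surely to the candidate with the highest mean utility $\int x(a)\,d\mu(x)$, for every regular $\mu$ at which this candidate is unique.*

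*Proof.* A regular $\mu$ gives measure zero to ties, so the tournament matrix is continuous at $\mu$. The value of a matrix game is continuous in its entries, and the Shapley value is linear. Thus Theorem 1 gives the first claim.

For the other two claims, take a rule that selects the indicated candidate when there is one, and $o$ otherwise. It is constant in a neighborhood of each distribution in question. ∎

Next we show that Theorem 1 needs each feature of its setting. Consider three restrictions on a sequence of procedures.

- **(a)** Every outcome is a single lottery.
- **(b)** The outcome depends only on the rankings induced by the reports.
- **(c)** There are exactly three candidates.

Under each restriction, a bloc of voters with nearly equal types has almost the same incentives as one voter. Call a type *strict* if it has no ties.

**Lemma 4.** *Let the procedures $Q_n$ be strategy-proof and satisfy (a), (b) or (c). Let $x,y$ be strict types, and let $0<\theta<1$. There is a random pair of types $(X,Y)$ with regular marginal distributions, $|X-x|\le\theta$ and $|Y-y|\le\theta$, that has the following property.*

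*Suppose that any number of voters change their reports from $X_i$ to $Y_i$, where each $(X_i,Y_i)$ lies in the support of $(X,Y)$. Then $V(x,Q_n)$ increases by at most $4\theta$.*

*Proof.* (a) Let $Y$ be uniform on a small closed cap that lies within distance $\theta$ of $y$ and on which $x\cdot Y\ne0$. Put $X=(Y+\lambda x)/|Y+\lambda x|$.

For large $\lambda$, we have $|X-x|\le\theta$, and $(Y+\lambda x)\cdot Y\ne0$ on the cap. So the map $Y\mapsto X$ is a local diffeomorphism on this compact cap. It is at most two-to-one, and hence $X$ has a bounded density.

Suppose that one change from $X_i$ to $Y_i$ replaces the lottery $p$ by $p'$. Strategy-proofness for these two types gives
$$(Y_i+\lambda x)\cdot(p-p')\ge0,\qquad Y_i\cdot(p'-p)\ge0 .$$
Adding them, we obtain $x\cdot p'\le x\cdot p$. Now make the changes one at a time.

(b) Let $X$ and $Y$ be uniform on small caps around $x$ and $y$, so that $X$ always induces the same ranking as $x$. The report $X_i$ has the same effect as the report $x$. By strategy-proofness, changing it does not increase $V(x,Q_n)$.

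(c) Now $S$ is a circle. Let $X$ and $Y$ be uniform on the arcs of length $2\theta$ centered at $x$ and $y$. Number the changing voters $1,\dots,s$ in the order of the points $X_i$ along the arc. Let $Q^i$ be the outcome after the first $i$ changes.

Strategy-proofness gives $V(X_i,Q^i)\le V(X_i,Q^{i-1})$. Since $V$ is $1$-Lipschitz in the type,
$$V(x,Q^s)-V(x,Q^0)\le|x-X_1|+\sum_{i=2}^s|X_i-X_{i-1}|+|X_s-x|\le4\theta .\qquad∎$$

**Theorem 3.** *Let $m\ge3$, and let the procedures $Q_n$ be strategy-proof and satisfy (a), (b) or (c).*

1. *For every $\varepsilon>0$, there are a regular $\mu$ and a candidate $a^*$, ranked first by two thirds of the population, such that*
$$\liminf_{n\to\infty}\ \mathbb E\,v_{Q_n(P_n)}(\{a^*\})\le\tfrac23+\varepsilon .$$
*In particular, the limit Condorcet property fails.*

2. *Suppose that the $Q_n$ approximate a rule $f$ which is continuous at every distribution concentrated on strict types. Then $P\mapsto f(\mu_P)$ is itself strategy-proof on profiles of strict types.*

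*Proof.* 1. We may assume that $\varepsilon<1$. Define a utility function $U_1$ by $U_1(a)=1+\varepsilon$ and $U_1(b)=1$, with distinct values in $[0,\varepsilon)$ for the other candidates. Obtain $U_2$ and $U_3$ by applying the cyclic shift $a\to b\to c\to a$ once and twice. Then $U_1+U_2+U_3\le2+2\varepsilon$ at every candidate.

Write $U_j=\alpha x_j+\text{const}$, with $x_j\in S$ and a common $\alpha>0$. Indices are taken modulo 3. The second choice $a_j$ of $x_j$ is the first choice of $x_{j+1}$.

Apply Lemma 4 to $x=x_j$ and $y=x_{j+1}$, obtaining a pair $(X^j,Y^j)$. Take $\theta$ so small that $4\alpha\theta\le\varepsilon/3$ and that all types within distance $\theta$ of $x_j$ have the same ranking as $x_j$.

Let $\mu_0$ be the average of the distributions of $X^1,X^2,X^3$. Let $\mu_j$ be the same average with $X^j$ replaced by $Y^j$. All four distributions are regular, and under $\mu_j$ two thirds of the population rank $a_j$ first.

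A sample from $\mu_j$ is obtained from a sample from $\mu_0$ by changing the reports of bloc $j$. Since $U_j\ge0$ and $U_j(a_j)=1$, Lemma 4 gives
$$\mathbb E_{\mu_j}v_{Q_n}(\{a_j\})\le\mathbb E_{\mu_j}\min_{p\in Q_n}U_j\cdot p\le\mathbb E_{\mu_0}\min_{p\in Q_n}U_j\cdot p+\frac\varepsilon3 .$$
The three right-hand sides sum to at most $2+3\varepsilon$. So for each $n$, some left-hand side is at most $2/3+\varepsilon$. One index $j$ has this property for infinitely many $n$.

2\. Let two profiles $P,P'$ of strict types differ in one report, which is $x$ in $P$ and $y$ in $P'$. In their empirical distributions, replace the atom of this voter by the distribution of $X$ or $Y$ from Lemma 4, respectively. Spread the atom of every other voter uniformly over a cap of radius $\theta$. This gives regular distributions $\mu_\theta$ and $\mu'_\theta$.

Couple the samples as above and let $n\to\infty$. Lemma 4 yields $x\cdot f(\mu'_\theta)\le x\cdot f(\mu_\theta)+4\theta$. As $\theta\to0$, continuity gives $x\cdot f(\mu_{P'})\le x\cdot f(\mu_P)$. ∎

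A uniformly chosen dictator already elects $a^*$ with probability $2/3$. The table collects the results.

*Properties attainable by strategy-proof procedures.*

| Outcomes | Ballots | Candidates | Limit Condorcet property | Approximation of every rule |
|---|---|---|---|---|
| single lotteries | utilities | $m\ge3$ | no | no |
| sets of lotteries | rankings | $m\ge3$ | no | no |
| sets of lotteries | utilities | $m=3$ | no | no |
| sets of lotteries | utilities | $m\ge4$ | yes | yes |

## 5. Conclusion

For voters who report utilities and evaluate the worst case, a vanishing amount of ambiguity removes the conflict between dominant strategies and the choice of a voting rule. This holds for four or more candidates, in large electorates drawn from a bounded density at which the rule is continuous. With three candidates the types lie on a circle, and the conflict remains. Utility reports are needed even for some goals that depend only on rankings, such as electing the Condorcet winner.

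Our procedures exclude deviations by single voters, and we make no claim about coalitions of voters. They do not satisfy unanimity exactly. We leave open whether exact unanimity can be added, whether milder forms of ambiguity aversion suffice, and whether the rates of Theorem 2 are optimal.

## Appendix

*Proof of Lemma 3 for $m=4$.*

Let $\Omega$ and $\Omega'$ be the open discs of radii $10$ and $9$ around the origin of $\mathbb R^2$. For a smooth function $\rho$ on $\overline\Omega$ with $1\le\rho\le1.02$, consider the problem
$$\det D^2\varphi=\rho\ \text{ in }\Omega,\qquad\varphi=0\ \text{ on }\partial\Omega .\tag{5}$$
We use two published facts.

**Fact A** (Caffarelli, Nirenberg, Spruck 1984). *Problem (5) has a unique convex solution. It is smooth on $\overline\Omega$, and its Hessian is positive definite.*

Let $(U^{ij})$ be the cofactor matrix of $D^2\varphi$. It is divergence-free, so the operator $-U^{ij}\partial_{ij}$ is symmetric. Let $G$ be the Green's function of this operator in $\Omega'$. Define the sections
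$$\mathcal S(\xi,t)=\{\zeta\in\overline\Omega:\varphi(\zeta)<\varphi(\xi)+\nabla\varphi(\xi)\cdot(\zeta-\xi)+t\}.$$

**Fact B** (Le 2016, Theorem 1.1(i)). *There is $c_1>0$, depending only on the two bounds for $\rho$, with the following property. If $0<t<1/4$ and $\mathcal S(\xi,\sqrt t)$ is compactly contained in $\Omega'$, then $G(\zeta,\xi)\ge c_1|\log t|$ for all $\zeta\in\mathcal S(\xi,t)$.*

**Step 1. Uniform bounds.** Put $\Sigma=[-1,1]^2$ and $\varphi_*(\xi)=(|\xi|^2-100)/2$. The Hessian determinants of $\varphi_*$ and $1.01\varphi_*$ are $1$ and $1.0201$. The comparison principle gives $1.01\varphi_*\le\varphi\le\varphi_*$, and so
$$\varphi_*-\tfrac12\le\varphi\le\varphi_* .\tag{6}$$
For $\xi\in\Sigma$ and a unit vector $\omega$, convexity and (6) give
$$\omega\cdot\nabla\varphi(\xi)\le\varphi(\xi+\omega)-\varphi(\xi)\le\omega\cdot\xi+1 .$$
Hence
$$|\nabla\varphi(\xi)-\xi|\le1\qquad(\xi\in\Sigma).\tag{7}$$

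Fix $\xi\in\Sigma$, and write $\Phi(\zeta)=\varphi(\zeta)-\varphi(\xi)-\nabla\varphi(\xi)\cdot(\zeta-\xi)$. By (6) and (7),
$$\Phi(\zeta)\ge\tfrac12|\zeta-\xi|^2-|\zeta-\xi|-\tfrac12 .$$
So $\mathcal S(\xi,1)$ lies within distance $3$ of $\xi$, and it is compactly contained in $\Omega'$.

Divide $\Sigma$ into $\ell^2$ closed squares of side $r=2/\ell\le1/16$. If $\zeta$ and $\xi$ lie in the same square, then convexity and (7) give
$$\Phi(\zeta)\le(\nabla\varphi(\zeta)-\nabla\varphi(\xi))\cdot(\zeta-\xi)\le(\sqrt2\,r+2)\sqrt2\,r<3r .$$
Fact B with $t=3r$ now yields
$$G(\zeta,\xi)\ge c_1|\log3r|\ge\tfrac{c_1}2\log(1/r)\qquad\text{for }\zeta,\xi\text{ in the same square}.\tag{8}$$

**Step 2. A convex function for each set of squares.** For each square $Z$, choose a smooth function $0\le\chi_Z\le1$ supported in its interior, with $\int\chi_Z=r^2/2$. For a set $N$ of squares, let $\varphi_N$ solve (5) with
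$$\rho_N=1+\frac1{50}\sum_{Z\notin N}\chi_Z .$$
We claim that
$$\varphi_{N\cup\{Z\}}(\xi)\ge\varphi_N(\xi)+\frac{c_1}{200}\,r^2\log(1/r)\qquad\text{for }Z\notin N,\ \xi\in Z .\tag{9}$$

For $s\in[0,1]$, let $\varphi^s$ solve (5) with the right-hand side $\rho_N-s\chi_Z/50$. The linearization at $\varphi^s$ is an elliptic operator with smooth coefficients on $\overline\Omega$, and its Dirichlet problem is uniquely solvable in Hölder spaces. By the implicit function theorem, $\varphi^s$ is continuously differentiable in $s$.

The derivative $\psi=\partial_s\varphi^s$ satisfies
$$-U^{ij}\psi_{ij}=\chi_Z/50\ \text{ in }\Omega,\qquad\psi=0\ \text{ on }\partial\Omega ,$$
where $U$ and $G$ now correspond to $\varphi^s$. By the maximum principle, $\psi\ge0$, in particular on $\partial\Omega'$. Green's representation in $\Omega'$ and (8) give, for $\xi\in Z$,
$$\psi(\xi)\ge\frac1{50}\int G(\zeta,\xi)\chi_Z(\zeta)\,d\zeta\ge\frac{c_1}{200}\,r^2\log(1/r).$$
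Integration over $s$ proves (9).

**Step 3. Passing to the sphere.** Identify $E$ isometrically with $\mathbb R^3$. Divide each face of the cube $[-1,1]^3$ into $\ell^2$ squares and project them radially onto $S$. Assign boundary points to adjacent cells in a fixed order. We obtain $24/r^2$ cells, each with $\sigma(Z)\le r^2$.

Write the points of a face $F$ as $e_F+\xi$, where $e_F$ is its center and $\xi\in\Sigma\subset e_F^\perp$. For a set $N$ of cells, let $N_F$ be the corresponding set of squares of $F$. Each tangent plane of $\varphi_{N_F}$ at a point of $\Sigma$ is the graph of a function $\xi\mapsto(e_F+\xi)\cdot q$ with $q\in E$. Let $\Gamma_F(N)$ be the set of these vectors $q$.

This set is compact, and by (6) and (7) it is bounded by an absolute constant. For $x=(e_F+\xi)/|e_F+\xi|$ with $\xi\in\Sigma$, convexity gives
$$\max_{q\in\Gamma_F(N)}x\cdot q=\frac{\varphi_{N_F}(\xi)}{|e_F+\xi|}.$$

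Put $\Gamma(N)=\kappa\sum_F\Gamma_F(N)$, where the absolute constant $\kappa>0$ is so small that always $\Gamma(N)\subseteq B/10$. Let $H_N(x)=\max_{q\in\Gamma(N)}x\cdot q$. Adding a cell to $N$ changes only the summand of its own face. Since $|e_F+\xi|\le\sqrt3$, inequality (9) gives
$$H_{N\cup\{Z\}}(x)\ge H_N(x)+\beta\qquad\text{for }Z\notin N,\ x\in Z ,\tag{10}$$
where $\beta=c_2r^2\log(1/r)$ and $c_2>0$ is an absolute constant. As $|H_N|\le1/10$, we have $\beta\le1/5$.

**Step 4. The menu.** Put $J=\lceil1/\beta\rceil$ and $\gamma=1/(4J)$, so that $\beta/8\le\gamma\le\beta/4$. Let $\mathcal G$ consist of all pairs $(N,g)$ with
$$|N|\le J,\qquad g\in-\Gamma(N)+2\gamma(J-|N|)B .$$
This family is compact. We have $|g|\le1/10+1/2<1$ and $\gamma|N|\le1/4$, so (M1) holds. For a fixed $N$, the least possible value of $x\cdot g$ is
$$-H_N(x)-2\gamma(J-|N|).$$

To check (M2), let $(N,g)\in\mathcal G$, and let $x$ lie in a cell $Z\notin N$.

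If $|N|<J$, take $N'=N\cup\{Z\}$ and a vector $g'$ that minimizes $x\cdot g'$. By (10),
$$x\cdot g'\le x\cdot g-\beta+2\gamma\le x\cdot g-2\gamma<x\cdot g-\gamma\,|N\triangle N'| .$$

If $|N|=J$, then $x\cdot g\ge-1/10$. Take $N'=\emptyset$ and a minimizing $g'$, so that $x\cdot g'\le1/10-1/2$. Then
$$x\cdot g-x\cdot g'\ge\tfrac3{10}>\tfrac14=\gamma\,|N\triangle N'| .$$

Thus $\mathcal G$ is a $\gamma$-menu with $\gamma\ge(c_2/8)\,r^2\log(1/r)$. This proves Lemma 3. ∎
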